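\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{\bf The optimal sample size for demonstrating equivalence of regression curves with common parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two populations are often compared by testing whether the maximal deviation between their regression curves is below a given margin. Simulations suggest that such tests gain power if the curves have common parameters. In this paper we determine how many patients are needed when both the design and the test are chosen optimally. Suppose that the model is linear in the $q$ parameters that are not common, the covariates being arbitrary, and that power is required for coinciding curves. Up to universal constants, the minimal sample size then lies between $q$ and $q\log q$ times that of a two-arm trial, and both ends are attained. In the worst case, randomized designs without interim analyses need the factor $q\log^2q$ and fixed designs need $q^{3/2}$. For the usual dose response models the factor is $q$. We also obtain the sample size for every other planning alternative up to a factor $\log q$, and we treat non-linear models for small margins.
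\end{abstract}

\section{Introduction}\label{sec1}

Before data from two populations are pooled, it is often necessary to show that their regression curves differ by less than a margin $\eps$ on the whole covariate region. Liu et al.\ (2009) and Gsteiger et al.\ (2011) used confidence bands for this purpose, and Dette et al.\ (2018) proposed a bootstrap test based on the maximal deviation. M\"ollenhoff, Bretz and Dette (2019) extended that test to curves with common parameters, such as a common placebo effect. In their simulations the power increases with the number of common parameters. Their theory concerns one test under a given design. It leaves open how many patients are needed to demonstrate equivalence, and how many are saved by a common parameter.

Optimal designs for comparing curves and for models with common parameters were studied by Dette and Schorning (2016) and Feller et al.\ (2017), with criteria that measure the precision of estimates. Let $q$ be the number of parameters that are not common, and take the size of a two-arm equivalence trial as the unit. With the design of Kiefer and Wolfowitz (1960), a confidence band needs of the order $q^2$ units in the worst case, and a $\chi^2$-test needs $q^{3/2}$. The theory of Chernoff (1959) gives the optimal sample size as the level tends to zero in a fixed model, but it does not describe a level such as $5\%$.

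The closest non-asymptotic results come from the theory of bandits. Chen et al.\ (2017) studied general tests for independent arms. Maiti et al.\ (2026) showed that the maximum of a linear function on the Euclidean ball can be estimated with $O(q)$ units, and they asked whether this holds for every region. Meisami (2026) showed that it does not: on the cube the order is $q^2/\log q$.

In this paper we show that demonstrating equivalence is much cheaper than estimating the maximal deviation. For coinciding curves, $O(q\log q)$ units suffice in \emph{every} model that is linear in the non-common parameters. Every such model needs at least a multiple of $q$ units, and there is a model in which no sequential procedure avoids the logarithm. In Section~\ref{sec2} we introduce the model and a test that examines randomly chosen covariate values at several levels of precision. Section~\ref{sec3} contains the main results, including the exact range of sample sizes for fixed, randomized and sequential designs. In Section~\ref{sec4} we pass to non-linear models and return to the examples of M\"ollenhoff et al.\ (2019). All proofs are given in an appendix.

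\section{Methodology}\label{sec2}

\subsection{Models with common parameters}

Patient $t$ belongs to a group $\ell_t\in\{1,2\}$ and has a covariate value $d_t$ in a compact subset $\D$ of a Euclidean space. Both are chosen by the experimenter. The response is
\[
Y_t=m_{\ell_t}(d_t)+\sigma_{\ell_t}\eta_t ,
\]
where the $\eta_t$ are independent standard normal variables and $\sigma_1,\sigma_2>0$ are known. We put $\sigma=\sigma_1+\sigma_2$. Unless stated otherwise, we assume that
\begin{equation}\label{model}
m_\ell(d)=m_0(d,\beta_0)+\tilde\beta_\ell^Tg(d),\qquad \tilde\beta_\ell\in\R^q,\quad \ell=1,2,
\end{equation}
where $g:\D\to\R^q$ is continuous and has linearly independent components. The common part $m_0$ is arbitrary, and $\beta_0$ may be infinite dimensional. The difference $\Delta=m_1-m_2$ belongs to the space $V=\{\theta^Tg:\theta\in\R^q\}$. With $\|f\|=\max_{d\in\D}|f(d)|$, the hypotheses are
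\begin{equation}\label{hyp}
H_0:\|\Delta\|\ge\eps\qquad\text{versus}\qquad H_1:\|\Delta\|<\eps .
\end{equation}

A \emph{trial of size $n$} consists of a design with at most $n$ patients and a possibly randomized test. The design is called
\begin{itemize}
\item \emph{fixed} if the pairs $(\ell_t,d_t)$ are deterministic,
\item \emph{randomized} if they are drawn at random before any response is observed,
\item \emph{sequential} if they may also depend on earlier responses.
\end{itemize}
As usual in sample size calculations, power is prescribed at a \emph{planning alternative} $\Delta^*\in V$ with $\|\Delta^*\|<\eps$. The most important case is $\Delta^*=0$. We denote by $n_F\ge n_R\ge n_S$ the smallest size of a fixed, randomized or sequential trial whose rejection probability is at most $\alpha$ everywhere on $H_0$ and at least $1-\gamma$ whenever $\Delta=\Delta^*$.

Throughout we assume $0<\alpha\le\gamma\le1/4$ and $\eps\le\sigma$, and we write
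\[
L=\log(1/\alpha),\qquad L'=\log\big(1/(1-\gamma)\big).
\]
A two-arm equivalence trial then needs of the order $L\sigma^2/\eps^2$ patients. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\subsection{Testing equivalence of regression curves}

A \emph{contrast of weight $w$ at $d$} is obtained by observing $\lceil w\sigma\sigma_\ell\rceil$ new patients of group $\ell$ at $d$, for $\ell=1,2$, and subtracting the two means. It costs between $w\sigma^2$ and $w\sigma^2+2$ patients and has variance at most $1/w$. By adding independent noise we may assume that its distribution is exactly $\mathcal N(\Delta(d),1/w)$. Contrasts do not involve the common part of the curves.

The following procedure makes no use of \eqref{model}. It only requires a probability measure $\xi$ on $\D$ and numbers $0<a\le\sigma$ and $Q\ge1$ such that
\begin{equation}\label{cond}
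\int\min\{(\Delta-\Delta^*)^2,a^2\}\,d\xi\ \ge\ \frac{a^2}{Q}\qquad\text{for every $\Delta$ in the null hypothesis.}
\end{equation}
A deviation from $\Delta^*$ may be large on a small set or small on a large set. We therefore examine many points coarsely and a few points precisely. This way of dividing a budget is known in computer science as Levin's work investment strategy (see Goldreich, 2017), and a scheme of this type appears in Chen et al.\ (2017) for independent arms.

\begin{algorithm}[multiscale equivalence test]\label{alg}
Let $J$ be the smallest integer with $4^J\ge2Q$.
\begin{itemize}
\item[(1)] For $j=1,\dots,J$ draw $K_j=\lceil12QL\,4^{-j}\rceil$ points from $\xi$, all independently, and give them the resolution $v_j=2^{-j}a$.
\item[(2)] Examine the points one after another. At a point $d$ with resolution $v$, observe contrasts $X_1,X_2,\dots$ of weight $9/v^2$. The point \emph{passes} as soon as
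\[
S_r=\sum_{i=1}^r\Big(2-\frac{3|X_i-\Delta^*(d)|}{v}\Big)\ \ge\ \frac{\log2}{2}.
\]
\item[(3)] Reject $H_0$ if all points pass within a total budget of $2300\,QJL\,\sigma^2/a^2$ patients.
\end{itemize}
If interim analyses are not possible, steps (2) and (3) are replaced by the following.
\begin{itemize}
\item[(2$'$)] Let $K=\sum_jK_j$ and $z^2=2\log(2K/\gamma)$. At each point $d$ with resolution $v$ observe one contrast $X$ of weight $9z^2/v^2$. The point passes if $|X-\Delta^*(d)|\le2v/3$. Reject $H_0$ if all points pass.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thmalg}
If \eqref{cond} holds, both versions of Algorithm~\ref{alg} have level $\alpha$, and both have power at least $1-\gamma$ whenever $\|\Delta-\Delta^*\|\le a/(9\sqrt Q)$. The second version uses at most $CQJL\log(QL/\gamma)\,\sigma^2/a^2$ patients.
\end{theorem}

\begin{remark}\label{remT}
Neither the dimension nor the entropy of the null hypothesis enters Theorem~\ref{thmalg}. Suppose that only the difference of the curves is modelled, and that the null hypothesis is an \emph{arbitrary} set $\mathcal F$ of continuous differences with $\|\Delta-\Delta^*\|\le a\le\sigma$. Let
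\[
\kappa=\sup_\xi\inf_{\Delta\in\mathcal F}\int(\Delta-\Delta^*)^2d\xi>0
\]
be the optimal value of the criterion of Chernoff (1959) and Atkinson and Fedorov (1975). Theorem~\ref{thmalg} with $Q=2a^2/\kappa$ and Lemma~\ref{lemlow} below give
\[
\frac{\sigma^2L}{2\kappa}\ \le\ n_S\ \le\ C\,\frac{\sigma^2L}{\kappa}\,\log\frac{ea^2}{\kappa}.
\]
Chernoff's asymptotic formula is thus correct up to a logarithmic factor at every level, also for non-linear and nonparametric hypotheses.
\end{remark}

\section{Finite sample properties}\label{sec3}

We return to model \eqref{model}. For a probability measure $\xi$ let $M(\xi)=\int gg^Td\xi$, and define
\begin{equation}\label{defT}
T=\min_\xi\ \max_{d\in\D}\ \frac{g(d)^TM(\xi)^{-1}g(d)}{(\eps-|\Delta^*(d)|)^2},
\end{equation}
where the minimum is taken over all $\xi$ with non-singular $M(\xi)$. By the theorem of Kiefer and Wolfowitz (1960),
\begin{equation}\label{Tzero}
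T=q/\eps^2\qquad\text{if }\Delta^*=0,
\end{equation}
whatever $g$ and $\D$ are. Let $z_{1-\alpha}$ and $\chi^2_{q,1-\gamma}$ denote quantiles of the standard normal and the $\chi^2_q$ distribution.

\begin{theorem}\label{thmmain}
For every model \eqref{model} and every planning alternative,
\begin{equation}\label{main}
\tfrac12\sigma^2TL\ \le\ 2\sigma^2T\big(\sqrt L-\sqrt{L'}\big)^2\ \le\ n_S\ \le\ C\sigma^2TL\log(eq),
\end{equation}
and $n_R\le C\sigma^2TL\log(eq)\log(qL/\gamma)$. The trials that give these upper bounds have power at least $1-\gamma$ whenever $\|\Delta-\Delta^*\|\le1/(13\sqrt T)$. Moreover,
\begin{equation}\label{chi}
n_F\le\sigma^2T\,(z_{1-\alpha}+\chi_{q,1-\gamma})^2+4q^2 .
\end{equation}
\end{theorem}

The bound \eqref{chi} is elementary. Together with \eqref{main} it shows that for coinciding curves all three sample sizes are asymptotic to $2qL\sigma^2/\eps^2$ as $\alpha\to0$. In this limit each common parameter saves exactly one two-arm trial. At a fixed level, however, \eqref{chi} is of order $q^2$. The upper bound in \eqref{main} shows that proportionality to $q$ persists at every level, up to a logarithm. The next result shows that this logarithm cannot be removed.

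\begin{theorem}\label{thmlog}
Let $g(d)=d$, and let $\D$ consist of all $d\in\R^q$ with Euclidean norm $|d|\le1$ and at most $q^{1/3}$ non-zero coordinates. If $\Delta^*=0$ and $L\le q^{1/4}$, then
\[
n_S\ge c\,qL\log q\ \frac{\sigma^2}{\eps^2},\qquad n_R\ge c\,qL\log^2q\ \frac{\sigma^2}{\eps^2}.
\]
\end{theorem}

One may think of $q$ treatment components, of which only a limited number can be combined in one patient. If the dose is the only covariate, the situation is better. A function $f$ on $\D\subset\R$ has \emph{at most $s$ sign changes} if there are no points $d_0<\dots<d_{s+1}$ with $f(d_i)f(d_{i+1})<0$ for all $i$.

\begin{theorem}\label{thmdose}
Let $\D\subset\R$ and suppose that every $f\in V$ has at most $s$ sign changes. Then there is a sequential trial of size $C(q+s)L\sigma^2/\eps^2$ with level $\alpha$ and with power at least $1-\gamma$ whenever $\|\Delta\|\le\eps/2$.
\end{theorem}

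For Chebyshev systems, such as polynomials or exponential sums, we have $s=q-1$. In these models the optimal sample size for coinciding curves is therefore $qL\sigma^2/\eps^2$ up to universal constants. For unrelated arms, the removal of a logarithm by sequential sampling goes back to Even-Dar et al.\ (2002).

We can now describe the range of sample sizes for all three types of design.

\begin{theorem}\label{thmtable}
Let $\Delta^*=0$ and $q\ge2$. Over all models \eqref{model} with $q$ non-common parameters, the smallest and the largest sample sizes are as follows, in units of $\sigma^2/\eps^2$ and up to factors that depend only on $\alpha$ and $\gamma$.
\begin{center}\rm
\begin{tabular}{|l|c|c|}\hline
design & easiest model & hardest model\\ \hline
fixed ($n_F$) & $q\log q$ & $q^{3/2}$\\
randomized ($n_R$) & $q$ & $q\log^2q$\\
sequential ($n_S$) & $q$ & $q\log q$\\ \hline
\end{tabular}
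\end{center}
\end{theorem}

Kiefer (1958) observed that a randomized design can have larger local power than every fixed design. The table shows that randomization reduces the worst-case sample size by a factor of almost $\sqrt q$, and that interim analyses reduce it by exactly one further logarithm.

For $\Delta^*=0$, Theorem~\ref{thmmain} guarantees power on the set $\|\Delta\|\le\eps/(13\sqrt q)$. Without an assumption on the model, this radius is optimal up to logarithms among trials of nearly linear size.

\begin{theorem}\label{thmtol}
Let $g(d)=d$, $\D=\{-1,1\}^q$ and $0<\rho<1$. Every sequential trial with level $\alpha$ and with power at least $1-\gamma$ on the whole set $\|\Delta\|\le\rho\eps$ has size at least
\[
c\,\frac{\rho^2q^2}{\log^3(eq)}\,\frac{\sigma^2}{\eps^2}.
\]
\end{theorem}

The proof adapts the argument of Meisami (2026) to small $\rho$. It uses moment matching, as in Cai and Low (2011) and Canonne et al.\ (2022).

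\section{Clinical trial example}\label{sec4}

Dose response models are usually non-linear. We therefore replace \eqref{model} by
\[
m_\ell(d)=m(d,\beta_\ell),\qquad \beta_\ell=(\beta_0,\tilde\beta_\ell)\in B\subset\R^p,\qquad\beta_0\in\R^{p'},\qquad q=p-p'\ge1 ,
\]
and make the following assumptions.
\begin{itemize}
\item[(A1)] $B$ is compact and convex with non-empty interior. The function $m$ and its first two derivatives with respect to $\beta$ are jointly continuous for $d\in\D$ and $\beta$ in a neighbourhood of $B$.
\item[(A2)] Different $\beta\in B$ give different curves, and for each $\beta\in B$ the $p$ partial derivatives of $m$ are linearly independent functions on $\D$.
\end{itemize}
Let $V_\beta$ be the span of the $q$ derivatives with respect to the non-common parameters. In this section $n_S$ is the smallest size of a sequential trial with level $\alpha$ for \eqref{hyp} and with power at least $1-\gamma$ whenever $\beta_1=\beta_2$. The common value is unknown.

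\begin{theorem}\label{thmnonlin}
Under (A1) and (A2),
\[
2q\big(\sqrt L-\sqrt{L'}\big)^2\le\liminf_{\eps\to0}\frac{\eps^2n_S}{\sigma^2}\le\limsup_{\eps\to0}\frac{\eps^2n_S}{\sigma^2}\le\min\big\{CqL\log(eq),\ q(z_{1-\alpha}+\chi_{q,1-\gamma})^2\big\}.
\]
If $\D\subset\R$ and the functions in all spaces $V_\beta$ have at most $s$ sign changes, the upper limit is also at most $C(q+s)L$.
\end{theorem}

M\"ollenhoff et al.\ (2019) use the sigmoid Emax model, which can be written as
\[
m(d,\beta)=E_0+E_{\max}F(y),\qquad y=h\log(d/ED_{50}),\qquad F(y)=1/(1+e^{-y}),
\]
on a dose range $[0,d_{\max}]$. Let $B$ be a box on which $E_{\max}$, $h$ and $ED_{50}$ are positive. After division by $F'(y)$, the derivatives with respect to $ED_{50}$, $h$, $E_{\max}$ and $E_0$ are non-zero multiples of
\[
1,\qquad y,\qquad 1+e^y,\qquad 2+e^y+e^{-y}.
\]
By Rolle's theorem, a non-trivial combination of the first $q$ of these functions has at most $q-1$ zeros. The curve is analytic for $d>0$ and determines its parameters. Hence Theorem~\ref{thmnonlin} applies with $s=q-1$. For $\alpha=0.05$ and power $0.8$ it gives the following limits for $\eps^2n_S/\sigma^2$.
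\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
common parameters & $q$ & necessary & sufficient\\ \hline
$E_0,\ E_{\max},\ h$ & 1 & 3.1 & 8.6\\
$E_0,\ E_{\max}$ & 2 & 6.3 & 24\\
$E_0$ & 3 & 9.4 & 44\\
none & 4 & 12.6 & 68\\ \hline
\end{tabular}
\end{center}
If first $\eps$ and then $\alpha$ tends to zero, the four sample sizes are in the ratio $1:2:3:4$.

In the multi-regional example of that paper the Hill parameter is fixed, and common values of $E_0$ and $E_{\max}$ reduce $q$ from $3$ to $1$. For small margins, $8.6\,\sigma^2/\eps^2$ patients then suffice. Without common parameters no design and no test succeeds with $9.4\,\sigma^2/\eps^2$ patients. The gain from common parameters is therefore a property of the testing problem and not only of the bootstrap test.

\section{Conclusion}

We have shown that the number of patients needed to demonstrate the equivalence of coinciding curves is proportional to the number of non-common parameters, up to a logarithmic factor. The common parameters cost nothing. The logarithm is necessary in general and absent in the usual dose response models.

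The universal constants have not been optimized, and for small $q$ the fixed design behind \eqref{chi} is the practical choice. Our results also assume known variances and covariates that the experimenter can choose. Two questions remain open. We do not know the exact worst-case sample size at the very small levels $\alpha<\exp(-q^{1/4})$. We also do not know whether $q+\rho^2q^2$ units, up to logarithms, suffice in every model for power on the whole set $\|\Delta\|\le\rho\eps$.

\section*{References}
{\small\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. \emph{Biometrika} 62, 57--70.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
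\item Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. \emph{Proc. COLT}.
\item Chen, L., Gupta, A., Li, J., Qiao, M. and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{Proc. COLT}.
\item Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 755--770.
\item Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{J. Amer. Statist. Assoc.} 113, 711--729.
\item Dette, H. and Schorning, K. (2016). Optimal designs for comparing curves. \emph{Ann. Statist.} 44, 1103--1130.
\item Even-Dar, E., Mannor, S. and Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. \emph{Proc. COLT}.
\item Feller, C., Schorning, K., Dette, H., Bermann, G. and Bornkamp, B. (2017). Optimal designs for dose response curves with common parameters. \emph{Ann. Statist.} 45, 2102--2132.
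\item Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\item Gsteiger, S., Bretz, F. and Liu, W. (2011). Simultaneous confidence bands for nonlinear regression models with application to population pharmacokinetic analyses. \emph{J. Biopharm. Statist.} 21, 708--725.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Kiefer, J. (1958). On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. \emph{Ann. Math. Statist.} 29, 675--699.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
\item Krieg, D., Pozharska, K., Ullrich, M. and Ullrich, T. (2024). Sampling projections in the uniform norm. arXiv:2401.02220.
\item Liu, W., Bretz, F., Hayter, A. J. and Wynn, H. P. (2009). Assessing nonsuperiority, noninferiority, or equivalence when comparing two regression models over a restricted covariate region. \emph{Biometrics} 65, 1279--1287.
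\item Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663.
\item Meisami, A. (2026). Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
\item M\"ollenhoff, K., Bretz, F. and Dette, H. (2019). Equivalence of regression curves sharing common parameters. arXiv:1902.03456.
\end{list}}

\section{Appendix: Proofs}

\subsection{Auxiliary results}\label{aux}

We use two known facts about a $q$-dimensional space $V$ of continuous functions on a compact set $\D$.
\begin{itemize}
\item[(F1)] (Kiefer and Wolfowitz, 1960.) We have $\max_\xi\min\{\int f^2d\xi: f\in V,\ \|f\|=1\}=1/q$.
\item[(F2)] (Krieg et al., 2024, Theorem 2.) There are points $e_1,\dots,e_{2q}\in\D$ such that $\|f\|^2\le42^2\sum_kf(e_k)^2$ for all $f\in V$.
\end{itemize}

For the lower bounds we may assume that a trial uses exactly $n$ patients. Fix curves $m_1^*,m_2^*$ with difference $\Delta^*$. For a continuous function $f$, let $\PP_f$ be the distribution of the trial under
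\[
m_1=m_1^*+\sigma_1f/\sigma,\qquad m_2=m_2^*-\sigma_2f/\sigma ,
\]
so that $\Delta=\Delta^*+f$. Given the past and $(\ell_t,d_t)$, the variable $Z_t=(-1)^{\ell_t-1}(Y_t-m^*_{\ell_t}(d_t))/\sigma_{\ell_t}$ has distribution $\mathcal N(f(d_t)/\sigma,1)$ in either group. Therefore
\begin{equation}\label{LR}
\frac{d\PP_f}{d\PP_0}=e^{W(f)-I(f)/2},\qquad W(f)=\frac1\sigma\sum_{t=1}^nf(d_t)Z_t,\qquad I(f)=\frac1{\sigma^2}\sum_{t=1}^nf(d_t)^2 .
\end{equation}
We denote by $R$ the event that $H_0$ is rejected, and we put $\nu=n\eps^2/\sigma^2$.

\begin{lemma}\label{lemlow}
If $\PP_0(R)\ge1-\gamma$, there is a probability measure $\xi$ on $\D$ such that every $f$ with $\PP_f(R)\le\alpha$ satisfies
\[
n\int f^2d\xi\ \ge\ 2\sigma^2\big(\sqrt L-\sqrt{L'}\big)^2\ \ge\ \sigma^2L/2 .
\]
\end{lemma}

\begin{proof}
Let $\xi=\E_0[n^{-1}\sum_t\delta_{d_t}\mid R]$. Put $\bar W=\E_0[W(f)\mid R]$ and $\bar I=\E_0[I(f)\mid R]=n\sigma^{-2}\int f^2d\xi$. By \eqref{LR} and Jensen's inequality,
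\[
\PP_{\lambda f}(R)\ge\exp(-L'+\lambda\bar W-\lambda^2\bar I/2)\qquad\text{for all }\lambda\in\R .
\]
The left side is at most $1$, so $\bar W^2\le2L'\bar I$. The choice $\lambda=1$ now gives $L\le(\sqrt{L'}+\sqrt{\bar I/2})^2$, which is the first inequality. The second follows from $L'/L\le\log(4/3)/\log4<1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thmalg}}

Put $f=\Delta-\Delta^*$. We may imagine that an infinite sequence of contrasts is available at every point. Given the point $d$, the variables $U_i=3(X_i-\Delta^*(d))/v$ in step (2) are independent $\mathcal N(\mu,1)$ with $\mu=3f(d)/v$.

\emph{Level.} If $|f(d)|\ge v$, then $\E e^{2(2-|U_i|)}\le e^{6-2|\mu|}\le1$. So $e^{2S_r}$ is a non-negative supermartingale, and by the maximal inequality the point ever passes with probability at most $1/2$. In step (2$'$) such a point passes with probability at most $1/2$ by symmetry.

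Since $3v_j^2=v_{j-1}^2-v_j^2$ with $v_0=a$, we have pointwise
\[
\min\{f^2,a^2\}\le v_J^2+3\sum_{j=1}^Jv_j^2\,1\{|f|\ge v_j\}.
\]
Let $p_j=\xi(|f|\ge v_j)$. Under the null hypothesis, \eqref{cond} and $v_J^2\le a^2/(2Q)$ give $\sum_j4^{-j}p_j\ge1/(6Q)$. By independence, all points pass with probability at most
\[
\prod_j(1-p_j/2)^{K_j}\le\exp\Big(-6QL\sum_j4^{-j}p_j\Big)\le\alpha .
\]

\emph{Power.} We have $4^J<8Q$ and $L\ge\log4$, and hence
\[
A:=\sum_j4^jK_j\le12QJL+\tfrac43\,4^J\le20QJL .
\]
If $\|f\|\le a/(9\sqrt Q)$, then $\|f\|\le v_J/3$, so $|\mu|\le1$ at every point. Thus
\[
\E e^{|U_i|-2}\le e^{-2}\,\E(e^{U_i}+e^{-U_i})\le e^{-1/2}+e^{-5/2}<e^{-1/3}.
\]
By Markov's inequality, the number $\tau$ of contrasts used at a point satisfies $\PP(\tau>r)\le\sqrt2e^{-r/3}$ for integers $r\ge0$. So $\tau$ is stochastically smaller than $3+3\mathcal E$, where $\mathcal E$ is standard exponential.

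A contrast at resolution $v_j$ costs at most $10\cdot4^j\sigma^2/a^2$ patients. The total cost is therefore stochastically smaller than $30(A+\Sigma)\sigma^2/a^2$, where $\Sigma=\sum_j\sum_{i\le K_j}4^j\mathcal E_{ji}$ with independent standard exponential $\mathcal E_{ji}$. For $\lambda=4^{-J}/2$ we have $\E e^{\lambda\Sigma}\le e^{2\lambda A}$. With probability at least $1-\gamma$ it follows that
\[
\Sigma\le2A+2\cdot4^J\log(1/\gamma)\le56QJL .
\]
The cost is then at most $2280\,QJL\sigma^2/a^2$, and $H_0$ is rejected.

In step (2$'$), some point fails with probability at most $2Ke^{-z^2/2}=\gamma$. The cost is at most $10z^2A\sigma^2/a^2$, and $K\le4QL+J$ gives $z^2\le C\log(QL/\gamma)$. \qed

\subsection{Proof of Theorem \ref{thmmain}}

Put $u=\eps-|\Delta^*|$. By the Cauchy--Schwarz inequality, $g(d)^TM(\xi)^{-1}g(d)$ is the maximum of $f(d)^2/\int f^2d\xi$ over $f\in V\setminus\{0\}$. Hence
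\begin{equation}\label{dual}
\frac1T=\max_\xi\min\Big\{\int f^2d\xi:\ f\in V,\ \|f/u\|=1\Big\},
\end{equation}
and (F1) gives \eqref{Tzero}. By compactness and Carath\'eodory's theorem, the maximum is attained by a measure $\xi^*$ with at most $q(q+1)/2+1\le2q^2$ support points.

\emph{Lower bound.} Let $\xi$ be the measure of Lemma~\ref{lemlow}. By \eqref{dual} there is an $f\in V$ with $\|f/u\|=1$ and $\int f^2d\xi\le1/T$. One of the functions $\Delta^*\pm f$ belongs to $H_0$, so the lemma gives the first two inequalities in \eqref{main}.

\emph{Upper bounds.} Let $\xi$ be the average of $\xi^*$ and the uniform distribution on its support, and put
\[
a^2=\min\{\eps^2,\ 2q^2/T\},\qquad Q=2a^2T .
\]
Then $1\le Q\le4q^2$, because $T\ge q/\eps^2$. Under $H_0$ the function $f=\Delta-\Delta^*$ satisfies $\|f/u\|\ge1$. Condition \eqref{cond} asks for $\int\min\{f^2,a^2\}d\xi\ge1/(2T)$.

To verify it we may shrink $f$ until $\|f/u\|=1$, so that $\|f\|\le\eps$. If $|f|\le a$ on the support of $\xi$, the inequality follows from \eqref{dual}. Otherwise $a^2=2q^2/T$, and a single support point contributes at least $a^2/(4q^2)=1/(2T)$. Theorem~\ref{thmalg} now gives the bounds for $n_S$ and $n_R$, with the radius $a/(9\sqrt Q)\ge1/(13\sqrt T)$.

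For \eqref{chi}, observe a contrast of weight $w\xi^*(\{d\})$ at each support point $d$. The standardized weighted least squares estimate of $f$ is a vector $U\sim\mathcal N(\mu,I_q)$ with $|\mu|^2=w\int f^2d\xi^*$. Reject if $|U|\le\chi_{q,1-\gamma}$. The power at $f=0$ is $1-\gamma$. Under $H_0$ we have $|\mu|^2\ge w/T$, and projection on $\mu$ shows that the level is $\alpha$ if $w=T(z_{1-\alpha}+\chi_{q,1-\gamma})^2$. \qed

\subsection{Proof of Theorem \ref{thmlog}}

By Theorem~\ref{thmmain} we may assume that $q$ exceeds a large universal constant. Write $f(d)=\eps\,\vartheta^Td$ and $x_t=\eps d_t/\sigma$, and let $k=\lfloor q^{1/3}\rfloor$. The likelihood ratio \eqref{LR} is
\[
\Lambda_\vartheta=\exp(\vartheta^TW-\vartheta^TM\vartheta/2),\qquad W=\sum_tx_tZ_t,\qquad M=\sum_tx_tx_t^T .
\]
The definition of $\D$ implies
\begin{equation}\label{Mb}
\sum_iM_{ii}\le\nu,\qquad\sum_{i,i'}|M_{ii'}|\le k\nu .
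\end{equation}

\emph{Step 1: a prior with many scales.} Put $N_j=4^{j+1}q^{1/4}$, and in this proof let $J$ be the largest integer with $\sum_{j=1}^JN_j\le k/2$. Then $J\ge c\log q$. Define
\[
p_j=\frac{N_j}q,\qquad v_j^2=\frac2{JN_j},\qquad\text{so that}\qquad p_j=\frac{2}{Jq\,v_j^2}.
\]
Let $\pi$ put mass $p_j/2$ at each of the points $\pm v_j$, $j=1,\dots,J$, and the remaining mass at $0$. Draw the coordinates of $\vartheta$ independently from $\pi$, and let $\bar\PP$ be the resulting distribution of the trial.

Suppose that for every $j$ the number of coordinates equal to $\pm v_j$ lies in $[N_j/2,2N_j]$. Then $\vartheta$ has at most $k$ non-zero coordinates and $|\vartheta|\ge1$, so $H_0$ holds. By the Chernoff bounds for the binomial distribution, this fails with probability at most
\[
\sum_j2e^{-N_j/8}\le2\sum_{j\ge1}\alpha^{4^j/2}\le\alpha .
\]
Thus $\bar\PP(R)\le2\alpha\le1/2$, while $\PP_0(R)\ge3/4$. By data processing, the Kullback--Leibler divergence satisfies
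\begin{equation}\label{KLlow}
\mathrm{KL}(\PP_0\,\|\,\bar\PP)\ \ge\ \frac34\log\frac{3}{8\alpha}+\frac14\log\frac1{4(1-2\alpha)}\ \ge\ cL .
\end{equation}

\emph{Step 2: separating the coordinates.} Let $\lambda_i(v)=\exp(vW_i-v^2M_{ii}/2)$. This is itself a likelihood ratio, so $\E_0\lambda_i(v)=1$. Fix $H\in[2,q^{1/12}]$, and put
\[
b_i=\int\min\{\lambda_i,H\}\,d\pi,\qquad\mu_i=\frac1{b_i}\int v\min\{\lambda_i(v),H\}\,d\pi(v).
\]
We have
\[
\Lambda_\vartheta\ge\prod_i\min\{\lambda_i(\vartheta_i),H\}\cdot\exp\Big(-\frac12\sum_{i\ne i'}M_{ii'}\vartheta_i\vartheta_{i'}\Big).
\]
Jensen's inequality for the product of the probability measures $b_i^{-1}\min\{\lambda_i,H\}\,d\pi$ therefore gives
\[
\log\frac{d\bar\PP}{d\PP_0}\ \ge\ \sum_i\log b_i-\frac12\sum_{i\ne i'}M_{ii'}\mu_i\mu_{i'} .
\]
Since $\lambda_i(0)=1$ and $\sum_jp_j\le k/(2q)$, we have $b_i\ge1/2$ and $|1-b_i|\le Hk/q$. Moreover,
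\[
|\mu_i|\le2H\sum_jp_jv_j=\frac{2H}q\sqrt{\frac2J}\sum_j\sqrt{N_j}\le\frac{4H}q\sqrt{\frac kJ}.
\]
Now use $-\log b\le(1-b)+(1-b)^2$ for $b\ge1/2$, the bound \eqref{Mb}, and $H^2k^2/q\le q^{-1/6}$. We obtain
\begin{equation}\label{KLup}
\mathrm{KL}(\PP_0\,\|\,\bar\PP)\le\Gamma+q^{-1/6}\Big(1+\frac{8\nu}{Jq}\Big),
\end{equation}
where
\[
\Gamma=\sum_i\E_0(1-b_i)=\sum_i\int\E_0\big(\lambda_i(v)-H\big)_+\,d\pi(v).
\]
We will see that the $J$ scales together contribute no more to $\Gamma$, up to a constant, than a single scale can.

\emph{Step 3: sequential designs.} Take $H=2$. Under $\PP_0$, realize $Z_1,\dots,Z_n$ as the unit increments of a Brownian motion. Then $W_i$ is the final value of a continuous martingale with bounded quadratic variation $M_{ii}$, and $\lambda_i(v)$ is the final value of the associated exponential martingale. Let $W_i^*$ be the maximal absolute value of the former.

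The exponential martingale can reach $2$ only if $|v|W_i^*\ge\log2$. Optional stopping at the first such visit gives
\[
\E_0(\lambda_i(v)-2)_+\le2\,\PP_0\big(|v|W_i^*\ge\log2\big).
\]
The numbers $v_j^{-2}$ form a geometric sequence with ratio $4$, so
\[
\sum_jv_j^{-2}\,1\{v_jW_i^*\ge\log2\}\le\frac43\Big(\frac{W_i^*}{\log2}\Big)^2 .
\]
Doob's inequality states that $\E_0(W_i^*)^2\le4\E_0M_{ii}$. With \eqref{Mb} we get $\Gamma\le45\nu/(Jq)$. By \eqref{KLlow} and \eqref{KLup}, $\nu\ge cqLJ$, which is the bound for $n_S$.

\emph{Step 4: randomized designs.} Take $H=q^{1/12}$, and assume that $h=\log H\ge7$. Given the design, $W_i\sim\mathcal N(0,M_{ii})$. With $y=v^2M_{ii}$ and a standard normal $Z$, a change of measure shows that the conditional expectation of $(\lambda_i(v)-H)_+$ is at most
\[
\PP\big(y/2+\sqrt yZ>h\big)\le\min\{1,y^2/h^2\}.
\]
Here we used, for $y\le h$, the fourth moment bound $\PP(\sqrt yZ>h/2)\le48y^2/h^4$. Summing two geometric series gives
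\[
\sum_jv_j^{-2}\min\{1,v_j^4M_{ii}^2/h^2\}\le\frac{8M_{ii}}{3h}.
\]
Hence $\Gamma\le6\nu/(Jqh)$. As $q^{-1/6}\le1/h$, \eqref{KLlow} and \eqref{KLup} yield $\nu\ge cqLJh$, which is the bound for $n_R$. \qed

\subsection{Proof of Theorem \ref{thmdose}}

\emph{Step 1: a global fit.} Take the points $e_k$ from (F2), and choose the basis $g$ orthonormal with respect to $\sum_kf(e_k)^2$. Then $x(d)=g(d)/42$ satisfies $|x(d)|\le1$. Contrasts of weight $42^2w$ at these points give a least squares estimate
\[
\hat\Delta(d)=\Delta(d)+w^{-1/2}G(d),\qquad G(d)=x(d)^TZ,\qquad Z\sim\mathcal N(0,I_q).
\]
The weight $w$ will be chosen below. We discard the doses with $x(d)=0$, since $\Delta$ vanishes there.

\emph{Step 2: cells.} The probability that $G(d)G(d')<0$ equals the angle between $x(d)$ and $x(d')$ divided by $\pi$ (Crofton's formula). As $G\in V$, the angles along any increasing chain of doses add up to at most $\pi s$. Let $\phi(d)$ be the supremum of these sums over chains ending at $d$. Then
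\begin{equation}\label{lip}
|x(d)-x(d')|\le|\phi(d)-\phi(d')|+\big||x(d)|-|x(d')|\big| .
\end{equation}
A \emph{cell of generation $r\ge0$} is a non-empty preimage of a half-open dyadic square of side $2^{-r}$ under the map $d\mapsto(\phi(d),|x(d)|)\in[0,\pi s]\times[0,1]$. There are at most $8(s+1)4^r$ such cells, and each is the union of at most four cells of the next generation.

For each cell $E$ of generation $r$ fix a dose $d_E\in E$ and an independent contrast $X_E$ of weight $4^rw$ at $d_E$. It will be observed only if needed. Put
\[
\hat\Delta_E(d)=X_E+\hat\Delta(d)-\hat\Delta(d_E),\qquad d\in E,
\]
and call $E$ \emph{bad} if $\sup_E|\hat\Delta_E-\Delta|\ge\eps/4$. By \eqref{lip}, the set $x(E)$ has diameter at most $2^{1-r}$ and can be covered by $C/y^2$ balls of radius $y2^{-r}$, for $0<y\le2$. Dudley's entropy bound gives $\E\sup_E|G-G(d_E)|\le C2^{-r}$. Gaussian concentration (see Boucheron et al., 2013, for both results) then gives
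\[
\PP(E\text{ is bad})\le4\exp(-4^rw\eps^2/C_1)
\]
with a universal $C_1\ge1$. We choose $w=3C_1L/\eps^2$, so that this probability is at most $\alpha^{2\cdot4^r}$.

\emph{Step 3: the trial.} Start with a list of the cells of generation $0$. For a cell $E$ on the list, observe $X_E$. Delete $E$ if $\sup_E|\hat\Delta_E|<3\eps/4$, and otherwise replace it by its subcells of the next generation. Reject $H_0$ if the list becomes empty within the budget.

If $|\Delta(d^*)|\ge\eps$, rejection requires that a cell containing $d^*$ is deleted, and this cell is bad. The level is therefore at most $\sum_{r\ge0}\alpha^{2\cdot4^r}\le\alpha$.

If $\|\Delta\|\le\eps/2$, only bad cells are subdivided. The expected total weight of the contrasts in generations $r\ge1$ is thus at most
\[
\sum_{r\ge0}8(s+1)4^r\,\alpha^{2\cdot4^r}\,4^{r+2}w\le C_2\,\alpha(s+1)w .
\]
By Markov's inequality, this weight exceeds $C_2(s+1)w$ with probability at most $\alpha\le\gamma$. The global fit and generation $0$ have total weight at most $C(q+s)w$. A contrast of weight $w'\ge w$ costs at most $3w'\sigma^2$ patients, so a budget of $C(q+s)L\sigma^2/\eps^2$ suffices. \qed

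\subsection{Proof of Theorem \ref{thmtable}}

\emph{Randomized and sequential designs.} The hardest models are covered by Theorems~\ref{thmmain} and~\ref{thmlog}; the range $q<L^4$ only affects the constants. The lower bound $q$ is part of Theorem~\ref{thmmain}.

To attain it, let $g(d)=d$ on the unit ball, and let $\xi$ be uniform on the sphere. Then $\int\Delta^2d\xi=\|\Delta\|^2/q$ and $\int\Delta^4d\xi\le3(\int\Delta^2d\xi)^2$. Under $H_0$, the Paley--Zygmund inequality gives $\xi(|\Delta|\ge v)\ge1/12$ for $v=\eps/\sqrt{2q}$. Apply step (2$'$) to $K=\lceil24L\rceil$ random points with this resolution. The level is at most $(1-1/24)^K\le\alpha$, the power is at least $1-\gamma$, and the size is of order $q\sigma^2/\eps^2$.

\emph{Fixed designs, upper bounds.} Contrasts of weight $w$ at the points of (F2) give a standardized estimate $U\sim\mathcal N(\mu,I_q)$ with $|\mu|^2\ge w\|\Delta\|^2/42^2$. The statistic $|U|^2$ has mean $q+|\mu|^2$ and variance $2q+4|\mu|^2$. Reject if $|U|^2\le q+\sqrt{2q/\gamma}$. By Chebyshev's inequality both error bounds hold if $w\eps^2$ is a sufficiently large multiple of $\sqrt q$. This gives the order $q^{3/2}$ in every model.

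If $\D$ has $q$ points, observe a contrast of weight $8\log(2q/\alpha)/\eps^2$ at each, and reject if all are smaller than $\eps/2$ in absolute value. This gives the order $q\log q$.

\emph{Fixed designs, lower bounds.} We use the second moment method (Ingster and Suslina, 2003). A mixture $\bar\PP$ of null distributions has total variation distance at least $1/2$ from $\PP_0$. For independent draws $f,f'$ from the mixing distribution, this implies
\begin{equation}\label{second}
2\le\E_0\Big(\frac{d\bar\PP}{d\PP_0}\Big)^2=\E\exp\Big(\frac n{\sigma^2}\int ff'\,d\xi\Big),
\end{equation}
where $\xi$ is the empirical distribution of $d_1,\dots,d_n$. In particular $M(\xi)$ is non-singular. Let $k=\lceil q/2\rceil$.

Apply (F1) successively to orthogonal complements in $V$ with respect to $L^2(\xi)$. The first $k$ of these spaces have dimension at least $q/2$. We obtain orthogonal functions $f_1,\dots,f_k$ with $\int f_j^2d\xi=2\eps^2/q$ and $\|f_j\|\ge\eps$. For their uniform mixture, \eqref{second} reads $(e^{2\nu/q}-1)/k\ge1$. Hence $\nu\ge\frac q2\log(1+q/2)$ in every model.

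For $g(d)=d$ on the unit ball, $M(\xi)$ has trace at most $1$. It therefore has orthonormal eigenvectors $u_1,\dots,u_k$ with eigenvalues at most $2/q$. Take $f(d)=\eps k^{-1/2}\sum_j\pm u_j^Td$ with independent random signs. Then \eqref{second} gives
\[
2\le\cosh^k\Big(\frac{2\nu}{qk}\Big)\le\exp\Big(\frac{2\nu^2}{q^2k}\Big),
\]
and so $\nu\ge cq^{3/2}$. \qed

\subsection{Proof of Theorem \ref{thmtol}}

Let $r=\lceil\log_4(4q)\rceil$ and $\delta=\rho/(16\log(er))$. Lagrange interpolation gives $P(\delta^2)=\sum_{j=0}^rc_jP(j^2)$ for all polynomials $P$ of degree at most $r$. Here $c_0=\prod_{i=1}^r(1-\delta^2/i^2)>0$, and for $j\ge1$
\[
|c_j|=\frac{\delta^2}{j^2}\prod_{1\le i\le r,\ i\ne j}\frac{i^2-\delta^2}{|i^2-j^2|}\le\frac{2\delta^2}{j^2}\,\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac{2\delta^2}{j^2}.
\]
Consider the measure with mass $1$ at $\delta$ and mass $(-c_j)_+$ at each $j$, and the measure with mass $(c_j)_+$ at each $j$. They have the same total mass, which is at least $1$. After normalization and symmetrization they become distributions $\pi_0$ and $\pi_1$ whose moments agree up to order $2r+1$.

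Let $f(d)=\theta^Td$, where $\theta_i=\eps\vartheta_i/(q\delta)$ and the $\vartheta_i$ are independent. Then $\|f\|=\sum_i|\theta_i|$. Under $\pi_0$ we have $|\vartheta_i|\ge\delta$, so $H_0$ holds. Under $\pi_1$ we have $\E\|f\|\le2\eps\delta\log(er)=\rho\eps/8$, so $\|f\|\le\rho\eps$ with probability at least $7/8$. The two resulting distributions of the trial therefore have total variation distance at least $3/8$.

Now replace $\pi_0$ by $\pi_1$ one coordinate at a time. Given the other coordinates, the likelihood ratio of $\theta_i$ against $0$ is $\exp(yU-y^2/2)$, where $y=\theta_i\sqrt n/\sigma$ and
\[
U=\frac1{\sqrt n}\sum_td_{t,i}\Big(Z_t-\frac1\sigma\sum_{i'\ne i}\theta_{i'}d_{t,i'}\Big).
\]
The signs $d_{t,i}$ are chosen before $Z_t$ is observed, so $U$ is exactly standard normal when $\theta_i=0$.

We have $|y|\le y_0:=r\sqrt\nu/(q\delta)$. Suppose that $y_0\le1/2$. By the Hermite expansion, the squared $L^2$-distance of the two averaged likelihood ratios is at most $\sum_{j\ge2r+2}4y_0^{2j}/j!\le4^{-2r}$. The $q$ replacements together change the distribution by at most $q4^{-r}\le1/4$ in total variation, a contradiction. Hence $\nu>q^2\delta^2/(4r^2)\ge c\rho^2q^2/\log^3(eq)$. \qed

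\subsection{Proof of Theorem \ref{thmnonlin}}

In this proof the constants in $O(\cdot)$ may depend on the model, on $\sigma_1,\sigma_2$ and on the error probabilities, but not on the true parameters.

\emph{Step 1: identifiability.} There are points $e_1,\dots,e_r\in\D$ with
\begin{equation}\label{ident}
|\beta-\beta'|\le r\max_{i\le r}|m(e_i,\beta)-m(e_i,\beta')|\qquad\text{for all }\beta,\beta'\in B.
\end{equation}
Otherwise take a dense sequence $(e_i)$ and a violating pair for each $r$. Along a subsequence, the pairs and their normalized differences converge. The limit gives either two parameters with the same curve or a linear relation between the partial derivatives. Both contradict (A2).

\emph{Step 2: upper bounds.} In a pilot stage observe $\lceil\eps^{-3/2}\rceil$ patients of each group at each $e_i$. This costs $o(\eps^{-2})$ patients. Choose a point $\hat\beta$ from a finite $\eps$-net of $B$ such that all $2r$ sample means are within $\eps^{2/3}$ of the values $m(e_i,\hat\beta)$. If there is no such point, stop without rejecting.

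With probability tending to one, uniformly in the parameters, all sample means are within $\eps^{2/3}/2$ of their expectations. We work on this event. If $\beta_1=\beta_2$ and $\eps$ is small, then $\hat\beta$ exists. Whenever $\hat\beta$ exists, \eqref{ident} gives $|\beta_\ell-\hat\beta|=O(\eps^{2/3})$ for $\ell=1,2$. In the Taylor expansion of $\Delta$ at $\hat\beta$, the linear terms in the common parameters cancel. Hence $\|\Delta-f\|=O(\eps^{4/3})$ for some $f\in V_{\hat\beta}$.

Fix $\omega\in(0,1)$. With new patients, run any of the trials from the proofs of Theorems~\ref{thmmain} and~\ref{thmdose} for the space $V_{\hat\beta}$, with $\Delta^*=0$, margin $\omega\eps$ and error probabilities $\omega\alpha$ and $\omega\gamma$. These trials use only contrasts, of total weight $O(\eps^{-2})$. The Kullback--Leibler divergence between their distributions under $\Delta$ and under $f$ is therefore $O(\eps^{-2}\eps^{8/3})=o(1)$.

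Under $H_0$ we have $\|f\|\ge\omega\eps$ for small $\eps$, so the level is at most $\omega\alpha+o(1)\le\alpha$. If $\beta_1=\beta_2$, then $\Delta=0$, and the power is at least $1-\omega\gamma-o(1)\ge1-\gamma$. Letting $\eps\to0$ and then $\omega\to1$ gives the three upper bounds.

\emph{Step 3: lower bound.} It suffices to consider a sequence $\eps\to0$ with trials of size $n=O(\eps^{-2})$. Fix an interior point $\beta^*=(\beta_0^*,\tilde\beta^*)$ of $B$ and $\omega\in(1,2)$. Define $\PP_f$ as in Section~\ref{aux} with $m_1^*=m_2^*=m(\cdot,\beta^*)$, and let $\xi$ be the measure of Lemma~\ref{lemlow}. By (F1) there is a function $f=\theta^T\partial m(\cdot,\beta^*)/\partial\tilde\beta$ with $\|f\|=\omega\eps$ and $\int f^2d\xi\le\omega^2\eps^2/q$. By (A2), $\theta=O(\eps)$.

Consider the parameters $(\beta_0^*,\tilde\beta^*+\sigma_1\theta/\sigma)$ and $(\beta_0^*,\tilde\beta^*-\sigma_2\theta/\sigma)$. Their curves differ by $O(\eps^2)$ from those defining $\PP_f$. For small $\eps$ they therefore satisfy $H_0$, and the distribution of the trial under them is within $o(1)$ of $\PP_f$ in total variation. So $\PP_f(R)\le\omega\alpha$, and the proof of Lemma~\ref{lemlow} gives
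\[
\frac{n\omega^2\eps^2}{q\sigma^2}\ge2\big(\sqrt{L-\log\omega}-\sqrt{L'}\big)^2 .
\]
The claim follows as $\omega\to1$. \qed

\end{document}
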